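\documentclass[a4paper,11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rp}{\mathcal{R}_p}
\newcommand{\sgn}{{\rm sign}}
\newcommand{\pf}[1]{\vspace{2mm}\noindent{\sc Proof of #1.}}

\begin{document}

\title{On the Best Consistency Rate of Incomplete \mbox{U-statistics} with Non-random Designs under Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"urre and Paindaveine showed that, for $n$ independent observations and a kernel of order~$\ell$ with a finite $p$th moment, an incomplete \mbox{U-statistic} with $N$ randomly sampled terms has $L_1$ error $O(\min(n,N)^{-\gamma})$, where $\gamma=\min\{(p-1)/p,1/2\}$. This rate survives if random sampling is replaced by a suitable non-random design, or if the observations are only $k$-wise independent for some $k>\ell$. We determine what is lost when both changes are made. Among non-random designs with $N$ non-negative weights, the smallest worst-case $L_1$ error is of exact order $\min(n,N^{1/t})^{-\gamma}$, where $t=\lceil\log_2(k/(k-\ell))\rceil$. For $\ell<k<2\ell$, $p>1$ and $N\leq n$, the original rate is recovered by drawing the design from a list of about $N^{t-1+2\gamma}$ designs, and no list of smaller order will do. A polynomial loss occurs already for Gini's mean difference of triplewise independent Student observations.
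\end{abstract}


\section{Introduction}
\label{secIntro}

Averages of a symmetric function over the subsets of a sample have been studied under the name of \mbox{U-statistics} since~\cite{Hoeffding48}. Throughout, $\ell\geq2$ is a fixed integer, the observations $X_1,X_2,\ldots$ have a common law~$P$ on a measurable space~$\mathcal{X}$, and the kernel $h:\mathcal{X}^\ell\to\mathbb{R}$ is symmetric and $P^{\otimes\ell}$-integrable, with integral~$\theta$. We write $\I_{n,j}$ for the collection of $j$-element subsets of $[n]=\{1,\ldots,n\}$ and put $X_I=(X_i)_{i\in I}$. The complete \mbox{U-statistic}~$U_n$ is the average of $h(X_I)$ over $I\in\I_{n,\ell}$.

To reduce the cost of computing~$U_n$, Blom~\cite{Blom76} proposed to keep only some of its terms. We call \emph{design with at most $N$ terms} a family $w=(w_I)_{I\in\I_{n,\ell}}$ of non-negative weights that sum to one and of which at most~$N$ are non-zero. The corresponding incomplete \mbox{U-statistic} is
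\begin{equation}
\label{Uw}
U_w:=\sum_{I\in\I_{n,\ell}}w_I\,h(X_I).
\end{equation}
D\"urre and Paindaveine~\cite{DP} considered independent observations and the statistic~$U_{n,N}$ whose terms are selected at random, by sampling without replacement, sampling with replacement or Bernoulli sampling. If $h$ has a finite moment of order $p\geq1$, they proved that
\begin{equation}
\label{DPrate}
\E[|U_{n,N}-\theta|]=O\big(\min(n,N)^{-\gamma}\big),
\qquad
\gamma:=\min\Big(\frac{p-1}{p},\frac12\Big),
\end{equation}
with a little~$o$ when $p<2$.

This result draws on the randomness of the design and on the independence of the observations, and one may try to improve it by doing with less of either. For independent observations, averaging over disjoint sets~$I$ gives~(\ref{DPrate}) without any sampling. For random sampling, a short argument shows that~(\ref{DPrate}) holds as soon as the observations are \emph{$k$-wise independent} for some $k>\ell$, meaning that any $k$ of them are mutually independent. The two improvements cannot be combined so easily. If $\sigma,X_1,X_3,X_5,\ldots$ are independent uniform signs and $X_{2i}=\sigma X_{2i-1}$, then the $X_i$'s are triplewise independent, yet the average of $h(x,y)=xy$ over the pairs $\{2i-1,2i\}$ equals~$\sigma$, whatever the number of pairs.

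Our main result is a lower bound that holds for every non-random design, together with a design that attains it. Under $k$-wise independence, the best worst-case rate is obtained by replacing $N$ in~(\ref{DPrate}) with $N^{1/t}$, where
\begin{equation}
\label{deft}
t:=\Big\lceil\log_2\frac{k}{k-\ell}\Big\rceil .
\end{equation}
Thus nothing is lost for $k\geq2\ell$, the budget is reduced to its square root for $4\ell/3\leq k<2\ell$, and $t=\lceil\log_2(\ell+1)\rceil$ for $k=\ell+1$. For $\ell<k<2\ell$, $p>1$ and $N\leq n$, we also find how much randomness the design needs in order to restore~(\ref{DPrate}): up to an additive constant, $(t-1+2\gamma)\log_2N$ random bits.

Non-random designs have long been advocated because they can have a smaller variance than random ones; see \cite{Blom76}, \cite{BK78} and~\cite{Lee82}, and more recently \cite{KZ} and~\cite{MA}. Concentration inequalities for arbitrary designs are given in~\cite{Ke}. These works assume independent observations. For sums, pairwise independence is enough for the law of large numbers~\cite{Etemadi}, while no finite degree of independence is enough for the central limit theorem; see \cite{Janson88} and~\cite{BP}. Laws of large numbers and counterexamples for complete \mbox{U-statistics} of stationary sequences can be found in \cite{Aaronson} and~\cite{DGV}. We know of no earlier result on the choice of a design under limited independence.

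Several of our tools are borrowed. The truncation in Lemma~\ref{LemTrunc} is the one used in~\cite{DP}. Lemma~\ref{LemPlant} rests on additive secret sharing, a relative of the parity constructions in~\cite{BP}. Decomposing a hypergraph according to its codegrees, as we do in Lemma~\ref{LemPeel}, is a common device in combinatorics; see, e.g., \cite{GKM}. Two steps in Section~\ref{secSampling} are analogues of the known upper and lower bounds for averaging samplers and extractors; see \cite{CEG}, \cite{RT} and~\cite{Zuckerman}.

We proceed as follows. Section~\ref{secBound} gives the lower bound and the matching design. Section~\ref{secRates} turns them into consistency rates for a single kernel and a single sequence of observations, and examines the assumptions. Section~\ref{secSampling} treats random designs. Section~\ref{secIllu} finds the exact rate for the kernel and the distributions used in the simulations of~\cite{DP}.


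\section{A sharp bound on the $L_1$ distance between $U_w$ and~$\theta$}
\label{secBound}

We first introduce some notation. Let $k>\ell$ and put $j_i:=(k-2^i(k-\ell))_+$, where $x_+=\max(x,0)$. By~(\ref{deft}),
\begin{equation}
\label{chain}
\ell=j_0>j_1>\cdots>j_{t-1}>j_t=0
\qquad\textrm{and}\qquad
j_{i+1}=(2j_i-k)_+ .
\end{equation}
In particular, $t\leq\ell$. The meaning of~(\ref{chain}) is that two sets of size~$j_i$ have a union of size at most~$k$ exactly when they share at least $j_{i+1}$ elements.

Let $h_j$ be the function of $j$ variables obtained by integrating out $\ell-j$ arguments of~$h$, so that $h_\ell=h$ and $h_0=\theta$. We regard $h_j$ as a random variable under~$P^{\otimes j}$. For a design~$w$, write
$$
w(D):=\sum_{I\in D}w_I
\qquad\textrm{and}\qquad
d(v):=\sum_{I\ni v}w_I,
$$
so that $\sum_vd(v)=\ell$. The worst-case error of~$w$ is
$$
\Rp(w):=\sup\E[|U_w-\theta|],
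$$
where the supremum is over all spaces~$\mathcal{X}$, all identically distributed and $k$-wise independent $X_1,\ldots,X_n$, and all kernels with $\|h\|_p\leq1$. The same definition applies to a random design, which is then assumed to be independent of the observations.

\begin{theorem}
\label{TheorMain}
Let $k>\ell$ and $p\geq1$. There are constants $c,C>0$, depending only on~$\ell$, such that, for all $n\geq\ell$ and $N\geq1$,
$$
\frac{c}{\min(n,N^{1/t})^{\gamma}}
\leq\inf_w\Rp(w)\leq
\frac{C}{\min(n,N^{1/t})^{\gamma}},
$$
where the infimum is over the non-random designs with at most $N$ terms.
\end{theorem}

We need four lemmas. The first two bound averages from above and from below. For an integrable random variable~$Y$ and $M\geq1$, let
$$
\omega(Y,M):=\inf_{b>0}\Big\{\Big(\frac{\E[Y^2\,\mathbb{I}[|Y|\leq b]]}{M}\Big)^{1/2}+2\,\E[|Y|\,\mathbb{I}[|Y|>b]]\Big\}.
$$

\begin{lemma}
\label{LemTrunc}
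(i) If $\|Y\|_p<\infty$, then $\omega(Y,M)\leq3M^{-\gamma}\|Y\|_p$. If moreover $p<2$, then $\omega(Y,M)=o(M^{-\gamma})$ as $M\to\infty$.

(ii) If $Y_1,\ldots,Y_M$ have the law of~$Y$ and, conditionally on a $\sigma$-field~$\mathcal{F}$, are pairwise independent and identically distributed, then
$$
\E\Big[\Big|\frac1M\sum_{a=1}^MY_a-\E[Y_1|\mathcal{F}]\Big|\Big]\leq\omega(Y,M).
$$
\end{lemma}

\pf{Lemma~\ref{LemTrunc}}
(i) For $p\geq2$, let $b\to\infty$. For $p<2$, assume that $\|Y\|_p=1$ and take $b=\eta M^{1/p}$. This gives
$$
M^\gamma\omega(Y,M)\leq\eta^{1-p/2}+2\eta^{1-p}\,\E[|Y|^p\,\mathbb{I}[|Y|>\eta M^{1/p}]].
$$
The first claim follows with $\eta=1$, and the second by letting $M\to\infty$ and then $\eta\to0$.

(ii) The average of the $Y_a\mathbb{I}[|Y_a|\leq b]$ has conditional variance at most $\E[Y_1^2\mathbb{I}[|Y_1|\leq b]|\mathcal{F}]/M$. The remaining part is bounded by the triangle inequality.
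\cqfd

\begin{lemma}
\label{LemScalar}
Let $L\geq1$ be an integer and let $W_1,\ldots,W_L\geq0$.

(i) If $Y_1,\ldots,Y_L$ are i.i.d.\ and integrable, with average~$\bar Y$, then $\E[|\sum_aW_aY_a|]\geq(\sum_aW_a)\E[|\bar Y|]$.

(ii) There is a function $\psi_L$ on $[0,1)$, depending only on $L$ and~$p$, with mean zero and $\|\psi_L\|_p=1$, such that, for independent uniform $V_1,\ldots,V_L$,
$$
\E\Big[\Big|\sum_{a=1}^LW_a\psi_L(V_a)\Big|\Big]\geq\frac{1}{2L^{\gamma}}\sum_{a=1}^LW_a .
$$
\end{lemma}

\pf{Lemma~\ref{LemScalar}}
(i) The $L$ sums obtained by shifting the weights cyclically have the same law, and their average is $(\sum_aW_a)\bar Y$.

(ii) Let $\delta=1/L$ if $p<2$ and $\delta=1$ otherwise. Let $\psi_L$ equal $\delta^{-1/p}$ on $[0,\delta/2)$, $-\delta^{-1/p}$ on $[\delta/2,\delta)$, and zero elsewhere. Then $T=\delta^{1/p}\sum_a\psi_L(V_a)$ satisfies $\E[T^2]=L\delta\geq1$ and $\E[T^4]\leq4(L\delta)^2$. By H\"older's inequality, $\E[|T|]\geq\E[T^2]^{3/2}/\E[T^4]^{1/2}\geq\sqrt{L\delta}/2$. Since $\delta^{1/2-1/p}L^{-1/2}=L^{-\gamma}$, the claim follows from~(i).
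\cqfd
\vspace{2mm}

The next lemma allows us to prescribe the values of a kernel. Call an array $(V_B)_{B\in\I_{n,j}}$ \emph{admissible} if, for every $K\subset[n]$ with $|K|\leq k$, the variables $V_B$, $B\subset K$, are independent and uniform on $[0,1)$.

\begin{lemma}
\label{LemPlant}
Let $1\leq j\leq\min(k,n)$ and let $(V_B)_{B\in\I_{n,j}}$ be admissible. There are a space~$\mathcal{X}$, a law~$P$ and a symmetric function $H:\mathcal{X}^j\to[0,1)$ that is uniformly distributed under $P^{\otimes j}$, with the following property. On an extension of the probability space, there are $k$-wise independent $X_1,\ldots,X_n$ with law~$P$, and an event~$G$ of probability at least $1/2$ that is independent of the original space, such that
$$
H(X_B)=V_B\quad\textrm{for all }B\in\I_{n,j}\quad\textrm{on }G.
$$
\end{lemma}

\pf{Lemma~\ref{LemPlant}}
Sums are taken modulo one. A point of~$\mathcal{X}$ is a pair $(\lambda,s)$, where $\lambda\in[n^2]$ is a label and $s$ assigns a number $s(A)\in[0,1)$ to each subset $A$ of~$[n^2]$. Let $P$ be the uniform law and put
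$$
H\big((\lambda_1,s_1),\ldots,(\lambda_j,s_j)\big):=\sum_{i=1}^js_i(\{\lambda_1,\ldots,\lambda_j\}).
$$
This function is symmetric, and it is uniform under $P^{\otimes j}$.

Draw $(\Lambda_i,S_i)$, $i\in[n]$, independently from~$P$, and let $G$ be the event that the labels are distinct. Its probability is at least $1-\binom n2/n^2\geq1/2$. On~$G$, the sets $\Lambda(B)=\{\Lambda_i:i\in B\}$, $B\in\I_{n,j}$, are distinct. For each~$B$, we then overwrite the single entry $S_{\max B}(\Lambda(B))$ so that
\begin{equation}
\label{share}
\sum_{i\in B}S_i(\Lambda(B))=V_B .
\end{equation}
Off~$G$, nothing is changed. Let $X_i=(\Lambda_i,S_i)$ be the result.

Fix $K$ with $|K|\leq k$. It remains to check that, given distinct labels, the entries $S_i(A)$, with $i\in K$ and $A\subset[n^2]$, are independent and uniform. Given the labels and the array, the columns $(S_i(A))_{i\in K}$ are independent. Any $j-1$ of the $j$ summands in~(\ref{share}) are then independent and uniform, so a column is uniform unless $A=\Lambda(B)$ for some $B\subset K$. In that case, it is uniform subject to~(\ref{share}). Integrating over the $V_B$, $B\subset K$, which are independent and uniform, gives the claim.
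\cqfd
\vspace{2mm}

The last lemma is where the exponent~$t$ comes from. Call a colouring of a family of sets \emph{proper} if any two distinct sets of the same colour have a union of size larger than~$k$.

\begin{lemma}
\label{LemPeel}
Let $M\geq1$ be an integer and let $D\subset\I_{n,\ell}$ satisfy $|D|\leq M^t$. There are families $\mathcal{L}_i\subset\I_{n,j_i}$, $i=0,\ldots,t-1$, such that each $\mathcal{L}_i$ has a proper colouring with $2^{\ell t}M$ colours, and every $I\in D$ contains a member of some~$\mathcal{L}_i$.
\end{lemma}

\pf{Lemma~\ref{LemPeel}}
Put $D_0=D$. For $0\leq i\leq t-2$, let $D_{i+1}$ be the family of sets of size $j_{i+1}$ that are contained in more than $M$ members of~$D_i$, and let $\mathcal{L}_i$ consist of the members of~$D_i$ that contain no member of~$D_{i+1}$. Put $\mathcal{L}_{t-1}=D_{t-1}$. Starting from $I\in D_0$, pass to a subset in $D_1$, then to a subset in $D_2$, and so on for as long as possible. This ends at a member of some~$\mathcal{L}_i$.

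Double counting gives $|D_{i+1}|\leq2^\ell|D_i|/M$. Hence $|\mathcal{L}_{t-1}|\leq2^{\ell(t-1)}M$, and each member of this family can be given its own colour. Now let $i\leq t-2$ and $B\in\mathcal{L}_i$. By~(\ref{chain}), any other $B'\in\mathcal{L}_i$ with $|B\cup B'|\leq k$ shares with~$B$ a subset of size~$j_{i+1}$. This subset is not in~$D_{i+1}$, so it lies in at most $M$ members of~$D_i$. There are therefore at most $2^\ell(M-1)$ such sets~$B'$, and greedy colouring uses at most $2^\ell M$ colours.
\cqfd
\vspace{2mm}

We are now in a position to establish the theorem.

\pf{Theorem~\ref{TheorMain}}
\emph{Lower bound.} We prove two inequalities, in a generality that will be useful later. For the first, the design may be random, and $S\subset[n]$ is a set of at most $L$ indices that may depend on it. Take i.i.d.\ uniform observations and $h(x_1,\ldots,x_\ell)=\ell^{-1}\sum_i\psi_L(x_i)$. Then $\theta=0$ and $U_w=\ell^{-1}\sum_vd(v)\psi_L(X_v)$. Conditionally on the design, Jensen's inequality removes the terms with $v\notin S$, and Lemma~\ref{LemScalar} yields
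\begin{equation}
\label{lowvertex}
\Rp(w)\geq\frac{1}{2\ell L^{\gamma}}\,\E\Big[\sum_{v\in S}d(v)\Big].
\end{equation}
With $S=[n]$, this gives $\Rp(w)\geq n^{-\gamma}/2$.

The second inequality states that, for a non-random design and any non-empty $D\subset\I_{n,\ell}$,
\begin{equation}
\label{lowedge}
\Rp(w)\geq c_\ell\,w(D)\,|D|^{-\gamma/t},
\end{equation}
where $c_\ell>0$ depends only on~$\ell$. Applied to the support of~$w$, it gives $\Rp(w)\geq c_\ell N^{-\gamma/t}$, which completes the lower bound.

To prove~(\ref{lowedge}), apply Lemma~\ref{LemPeel} with $M=\lceil|D|^{1/t}\rceil$, and put $L=2^{\ell t}M$. For some~$i$, the sets $I$ that contain a member of $\mathcal{L}_i$ have total weight at least $w(D)/t$. With $j=j_i$ and $w^{(j)}_B=\sum_{I\supset B}w_I$, we thus have
\begin{equation}
\label{mass}
\sum_{B\in\mathcal{L}_i}w^{(j)}_B\geq\frac{w(D)}{t}.
\end{equation}
Colour $\mathcal{L}_i$ properly with $L$ colours and take independent uniform variables $V_1,\ldots,V_L$. Put $V_B=V_a$ if $B\in\mathcal{L}_i$ has colour~$a$, and give each other $B\in\I_{n,j}$ a new independent uniform variable. A set of size at most~$k$ cannot contain two sets of the same colour, so this array is admissible. With the notation of Lemma~\ref{LemPlant}, let
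$$
h(x_1,\ldots,x_\ell):=\binom{\ell}{j}^{-1}\sum_{B\in\I_{\ell,j}}\psi_L(H(x_B)).
$$
Then $\|h\|_p\leq1$ and $\theta=0$. On~$G$, we have $U_w=\binom{\ell}{j}^{-1}\sum_Bw^{(j)}_B\psi_L(V_B)$. Let $W_a$ be the sum of the $w^{(j)}_B$ over the sets of colour~$a$. Conditioning on $G$ and on $V_1,\ldots,V_L$, then using Lemma~\ref{LemScalar} and~(\ref{mass}), we obtain
$$
\E[|U_w|]\geq\frac{1}{2^{\ell+1}}\,\E\Big[\Big|\sum_{a=1}^LW_a\psi_L(V_a)\Big|\Big]\geq\frac{w(D)}{2^{\ell+2}\,t\,L^{\gamma}} .
$$
Since $L\leq2^{\ell t+1}|D|^{1/t}$ and $t\leq\ell$, this proves~(\ref{lowedge}).

\vspace{2mm}
\emph{Upper bound.} Let $1\leq M\leq n/\ell$ be an integer. Choose pairwise disjoint blocks $B_{i,a}\subset[n]$, for $i\in[t]$ and $a\in[M]$, with $|B_{i,a}|=j_{i-1}-j_i$. The \emph{block design of width~$M$} gives equal weights to the $M^t$ sets
$$
B_{1,a_1}\cup\cdots\cup B_{t,a_t},\qquad(a_1,\ldots,a_t)\in[M]^t .
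$$
For $0\leq i\leq t$, let $T_i$ be the average of $h_{j_i}(X_A)$ over the sets $A=B_{i+1,a_{i+1}}\cup\cdots\cup B_{t,a_t}$. Then $T_0=U_w$ and $T_t=\theta$. For $i\geq1$, the difference $T_{i-1}-T_i$ is the average, over these sets~$A$, of
$$
\frac1M\sum_{a=1}^Mh_{j_{i-1}}(X_{B_{i,a}},X_A)-h_{j_i}(X_A).
$$
Two terms of this sum involve $j_i+2(j_{i-1}-j_i)$ observations, which is at most~$k$ by~(\ref{chain}). Given~$X_A$, the terms are therefore pairwise independent and identically distributed, with mean $h_{j_i}(X_A)$. Lemma~\ref{LemTrunc} now gives
\begin{equation}
\label{upper}
\E[|U_w-\theta|]\leq\sum_{i=0}^{t-1}\omega(h_{j_i},M)\leq3t\,M^{-\gamma}\|h\|_p .
\end{equation}
It remains to take $M=\min(\lfloor n/\ell\rfloor,\lfloor N^{1/t}\rfloor)$, which is at least $\min(n,N^{1/t})/(2\ell)$.
\cqfd
\vspace{2mm}

The block sizes of this design double from one level to the next, except possibly at the last level. For $\ell=7$ and $k=8$, for instance, they are $1$, $2$ and~$4$. Note also that, for $p\geq2$, the kernels used in the lower bound take their values in $[-1,1]$. Assuming that the kernel is bounded would thus not improve on $\min(n,N^{1/t})^{-1/2}$.


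\section{Consistency rates}
\label{secRates}

In Theorem~\ref{TheorMain}, the least favourable kernel depends on $n$ and~$N$. In~\cite{DP}, the kernel and the sequence of observations are fixed, and for $p<2$ this turns the big~$O$ into a little~$o$. The same happens here, and nothing more can be gained.

\begin{theorem}
\label{TheorRates}
Let $k>\ell$, $1\leq p<2$ and $N_n\to\infty$. Put $m_n=\min(n,N_n^{1/t})$.

(i) There are non-random designs~$w_n$ on~$[n]$, with at most $N_n$ terms, such that $\E[|U_{w_n}-\theta|]=o(m_n^{-\gamma})$ for every identically distributed $k$-wise independent sequence and every kernel with $\|h\|_p<\infty$.

(ii) For any non-random designs~$w_n$ on~$[n]$ with at most $N_n$ terms, and any positive $\varepsilon_n\to0$, there are such a sequence and such a kernel for which
$$
\limsup_{n\to\infty}\frac{\E[|U_{w_n}-\theta|]}{\varepsilon_n\,m_n^{-\gamma}}=\infty .
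$$
\end{theorem}

\pf{Theorem~\ref{TheorRates}}
Part~(i) follows from~(\ref{upper}) and Lemma~\ref{LemTrunc}(i). For~(ii), choose $n_1<n_2<\cdots$ with $\varepsilon_{n_r}\leq4^{-r}$. For each~$r$, the proof of Theorem~\ref{TheorMain} provides $k$-wise independent observations $X^{(r)}_1,\ldots,X^{(r)}_{n_r}$ and a centered kernel~$h^{(r)}$, with $\|h^{(r)}\|_p\leq1$, for which the error of $w_{n_r}$ is at least $c\,m_{n_r}^{-\gamma}$. Extend each sample to an infinite sequence by adding independent observations with the same law, and take these sequences independent of each other.

The variables $X_i=(X_i^{(r)})_{r\geq1}$ are identically distributed and $k$-wise independent. The kernel $h=\sum_r2^{-r}h^{(r)}$, in which $h^{(r)}$ acts on the $r$th coordinates, is centered and satisfies $\|h\|_p\leq1$. Conditioning on the $r$th sequence gives $\E[|U_{w_{n_r}}|]\geq2^{-r}c\,m_{n_r}^{-\gamma}$, so the ratio in~(ii) is at least $2^rc$ at $n=n_r$.
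\cqfd
\vspace{2mm}

Two assumptions in Theorem~\ref{TheorMain} deserve a comment. The first is $k>\ell$. If $k=\ell$, the array in which all $V_I$, $I\in\I_{n,\ell}$, equal the same uniform variable is admissible. Lemma~\ref{LemPlant}, with $h=\sgn(H-1/2)$, then shows that $\Rp(w)\geq1/2$ for every design, random or not.

The second is that the weights are non-negative, as they are in the usual incomplete \mbox{U-statistics}. This cannot be dropped in general. Take $\ell=3$, $k=5$, $p=2$ and $n$ large, so that Theorem~\ref{TheorMain} gives the rate~$N^{-1/4}$. Let $T$ be the average of $h$ over the triples formed by one of $X_1,\ldots,X_M$ and one of $M^2$ disjoint further pairs. Let $T'$ be the average over the triples formed by a pair $X_a,X_b$, with $a<b\leq M$, and one of $M$ further observations reserved for that pair. Subtract $h_1(X_a)$ from each term of~$T$, and $h_2(X_a,X_b)$ from each term of~$T'$. Within either average, two residuals with the same index~$a$ involve at most five observations and are orthogonal. Hence, up to an error $O(1/M)$ in~$L_2$,
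$$
2T-T'=\theta-\binom M2^{-1}\sum_{a<b\leq M}\big\{h_2(X_a,X_b)-h_1(X_a)-h_1(X_b)+\theta\big\}.
$$
The terms of the last sum are orthogonal too. Thus $2T-T'$ has error $O(1/M)$ with $O(M^3)$ terms, which is the rate~$N^{-1/3}$. We do not determine the best rate for signed weights.


\section{Extensions to random sampling schemes}
\label{secSampling}

We first check that random sampling suffers no loss. In each of the three schemes of~\cite{DP}, and conditionally on the observations, the statistic $U_{n,N}$ built on a kernel~$f$ has mean $U_n(f)$ and variance at most $U_n(f^2)/N$. Truncating as in Lemma~\ref{LemTrunc}(ii) gives $\E[|U_{n,N}-U_n|]\leq\omega(h,N)$. Moreover, $U_n$ is the average, over all permutations of the sample, of the statistic based on the block design of width $\lfloor n/\ell\rfloor$. So~(\ref{upper}) yields
\begin{equation}
\label{random}
\E[|U_{n,N}-\theta|]\leq\omega(h,N)+\sum_{i=0}^{t-1}\omega(h_{j_i},\lfloor n/\ell\rfloor),
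\end{equation}
and~(\ref{DPrate}) holds for every $k>\ell$. This rate is optimal among random designs with at most $N$ terms, by~(\ref{lowvertex}) with $S=\{v:d(v)>0\}$.

For $\ell<k<2\ell$, $p>1$ and $N\leq n$, it is therefore necessary to randomize the design in order to obtain the rate~$N^{-\gamma}$. The next theorem says by how much.

\begin{theorem}
\label{TheorSeeds}
Let $\ell<k<2\ell$, $p>1$ and $n\geq\ell$.

(i) If $N\leq n$, there is a list of $\lceil N^{t-1+2\gamma}\rceil$ designs with at most $N$ terms such that a design~$w$ drawn uniformly from the list satisfies $\Rp(w)\leq CN^{-\gamma}$, where $C$ depends only on $\ell$ and~$p$.

(ii) Let $w$ be a random design with at most $N$ terms that takes at most $R$ values. If $\Rp(w)\leq\kappa N^{-\gamma}$, then $R\geq cN^{t-1+2\gamma}$, where $c>0$ depends only on $\ell$, $p$ and~$\kappa$.
\end{theorem}

\pf{Theorem~\ref{TheorSeeds}}
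(i) We may assume that $p\leq2$. Let $q=p/(p-1)\geq2$. Let $\Omega$ be the support of the block design of width $M=\max(1,\lfloor N/\ell\rfloor)$, equipped with the uniform probability. Put $R=\lceil N^{t-1+2\gamma}\rceil$ and $u=NR/|\Omega|$, so that $u\geq N^{2\gamma}\geq1$. Draw $I_{r,a}$, for $r\in[R]$ and $a\in[N]$, independently and uniformly from~$\Omega$. For $f:\Omega\to\mathbb{R}$ with mean~$\bar f$, let
$$
Z_r(f):=\frac1N\sum_{a=1}^Nf(I_{r,a})-\bar f
\qquad\textrm{and}\qquad
\Delta:=\sup_f\frac1R\sum_{r=1}^R|Z_r(f)|,
$$
where suprema are over the unit ball of $L_p(\Omega)$. The processes $Z_r$ are i.i.d. With independent uniform signs~$\epsilon_r$, the symmetrization and contraction inequalities (Lemma~6.3 and Theorem~4.12 in~\cite{LT}) give
$$
\E[\Delta]\leq\sup_f\E[|Z_1(f)|]+4\,\E\Big[\sup_f\Big|\frac1R\sum_{r=1}^R\epsilon_rZ_r(f)\Big|\Big].
$$
The first term is at most $3N^{-\gamma}$ by Lemma~\ref{LemTrunc}. By duality, the supremum in the second term is the $L_q(\Omega)$ norm of
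$$
z(I):=\frac1u\sum_{r,a}\epsilon_r\Big(\mathbb{I}[I_{r,a}=I]-\frac1{|\Omega|}\Big).
$$
Given the signs, $uz(I)$ is a sum of independent centered variables that are bounded by one and have total variance at most~$u$. Rosenthal's inequality~\cite{Rosenthal} states that $\E[|\sum\xi_i|^q]\leq C_q\{(\sum\E[\xi_i^2])^{q/2}+\sum\E[|\xi_i|^q]\}$ for independent centered~$\xi_i$. It yields $\E[|z(I)|^q]\leq2C_qu^{-q/2}$. Hence $\E[\Delta]\leq C'N^{-\gamma}$, where $C'$ depends only on~$p$.

Fix a realization with $\Delta\leq C'N^{-\gamma}$, and let the $r$th design of the list be the empirical distribution of $I_{r,1},\ldots,I_{r,N}$. Apply the definition of~$\Delta$ to $f(I)=h(X_I)$. Since $\E[\|f\|_{L_p(\Omega)}]\leq\|h\|_p$, and since $\bar f$ is the statistic bounded in~(\ref{upper}), we get $\Rp(w)\leq\Delta+3tM^{-\gamma}$. As $M\geq N/(2\ell)$, this proves~(i).

\vspace{2mm}
(ii) Let $w$ take the value $w^r$ with probability~$\lambda_r$, for $r\in[R]$, and let $d_r(v)=\sum_{I\ni v}w^r_I$. We show in turn that the designs contain heavy matchings, that the sets in these matchings are shared by many designs, and that there are many such sets.

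\emph{Step 1.} Fix an integer $A$ with $2\ell\kappa(\ell/A)^\gamma\leq1/4$. The set $S_r=\{v:d_r(v)>A/N\}$ has at most $\ell N/A$ elements, so~(\ref{lowvertex}) gives
$$
\sum_r\lambda_r\sum_{v\in S_r}d_r(v)\leq\frac14 .
$$
Call $I$ \emph{good for~$r$} if $I\cap S_r=\emptyset$ and $w^r_I\geq1/(4N)$. The sets with $w^r_I<1/(4N)$ have total weight at most~$1/4$, so the good sets have expected weight at least~$1/2$. Each index lies in at most $4A$ good sets. By greedy colouring, the good sets split into $4\ell A$ matchings, that is, families of pairwise disjoint sets. The heaviest of them, $\mathcal{M}_r$ say, satisfies
\begin{equation}
\label{matching}
\sum_r\lambda_r\,w^r(\mathcal{M}_r)\geq c_1:=\frac{1}{8\ell A}.
\end{equation}

\emph{Step 2.} Let $u_I$ be the number of $r$ with $I\in\mathcal{M}_r$. Put
$$
u:=\Big(\frac{c_1N^{\gamma}}{2\pi\kappa}\Big)^2
\qquad\textrm{and}\qquad
D:=\{I:u_I>u\}.
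$$
Take independent standard normal variables $\zeta_1,\ldots,\zeta_R$, with distribution function~$\Phi$. If $u_I\geq1$, let
$$
V_I:=\Phi\Big(u_I^{-1/2}\sum_{r:\,I\in\mathcal{M}_r}\zeta_r\Big),
$$
and give each other $I\in\I_{n,\ell}$ a new independent uniform variable. Since $k<2\ell$, any two $\ell$-subsets of a set of size at most~$k$ intersect, so they never belong to the same matching. The array is therefore admissible. Apply Lemma~\ref{LemPlant} and take $h=\sgn(H-1/2)$, for which $\theta=0$.

Recall Sheppard's formula: the signs of two jointly normal standard variables with correlation~$\rho$ have covariance $(2/\pi)\arcsin\rho$. Thus $\E[\sgn(\zeta_r)\,\sgn(V_I-1/2)]$ is at least $2/(\pi\sqrt{u_I})$ if $I\in\mathcal{M}_r$, and it is zero otherwise. It follows that
$$
\E[|U_{w^r}|]\geq\E[\mathbb{I}[G]\,\sgn(\zeta_r)\,U_{w^r}]\geq\frac{w^r(\mathcal{M}_r\setminus D)}{\pi\sqrt u}.
$$
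Averaging over~$r$ gives $\sum_r\lambda_rw^r(\mathcal{M}_r\setminus D)\leq\pi\sqrt u\,\kappa N^{-\gamma}=c_1/2$. By~(\ref{matching}), the non-random design $\bar w=\sum_r\lambda_rw^r$ satisfies $\bar w(D)\geq c_1/2$.

\emph{Step 3.} By Jensen's inequality and~(\ref{lowedge}),
$$
\kappa N^{-\gamma}\geq\Rp(w)\geq\Rp(\bar w)\geq\frac{c_\ell c_1}{2}\,|D|^{-\gamma/t}.
$$
Hence $|D|\geq c_2N^t$, where $c_2>0$ depends only on $\ell$, $p$ and~$\kappa$. Finally, $NR\geq\sum_Iu_I\geq u|D|$, which proves~(ii).
\cqfd


\section{An illustration}
\label{secIllu}

The kernels built from Lemma~\ref{LemPlant} are tailored to the design. We conclude by showing that, for $\ell=2$ and $k=3$, a polynomial loss also occurs when the kernel and the law~$P$ are given in advance. Write the Hoeffding decomposition as
$$
h(x,y)=\theta+g_1(x)+g_1(y)+g_2(x,y),\qquad g_1=h_1-\theta .
$$

\begin{theorem}
\label{TheorGiven}
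Let $\ell=2$. Fix $P$ and an integrable kernel for which $g_2$ is not almost surely zero. Assume that, for some $\beta\in(0,1/2]$ and $c_0>0$, independent observations satisfy
\begin{equation}
\label{hypbeta}
\E\Big[\Big|\frac1L\sum_{v=1}^Lg_1(X_v)\Big|\Big]\geq c_0L^{-\beta}
\qquad\textrm{for all }L\geq1 .
\end{equation}
Then there is $c>0$ such that, for every non-random design with at most $N$ terms, some triplewise independent sample with marginal law~$P$ gives
$$
\E[|U_w-\theta|]\geq cN^{-\beta/(1+\beta)} .
$$
\end{theorem}

The Marcinkiewicz--Zygmund inequality states that $\E[|\sum Y_v|]$ is at least an absolute constant times $\E[(\sum Y_v^2)^{1/2}]$, for independent centered~$Y_v$. It shows that~(\ref{hypbeta}) holds with $\beta=1/2$ whenever $g_1$ is not almost surely zero. So no kernel of order two with both components non-zero admits a non-random design with a worst-case rate better than~$N^{-1/3}$.

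\pf{Theorem~\ref{TheorGiven}}
Put $M=\lceil N^{\beta/(1+\beta)}\rceil$, and let $S$ be the set of indices that lie in more than $M$ pairs of the design. Then $|S|\leq L:=\lceil2N/M\rceil\leq3N^{1/(1+\beta)}$.

Assume first that the pairs meeting~$S$ have weight at least~$1/2$, and take independent observations. Write $U_w-\theta=T_1+T_2$, where $T_1=\sum_vd(v)g_1(X_v)$ and $T_2=\sum_Iw_Ig_2(X_I)$. Replace each $X_v$, independently and with probability~$1/2$, by an independent copy. The new statistic~$U'_w$ has the law of~$U_w$, and $\E[U'_w-\theta\,|X_1,\ldots,X_n]=T_1/2+T_2/4$. Hence $\E[|T_1|]\leq5\,\E[|U_w-\theta|]$. Jensen's inequality, Lemma~\ref{LemScalar}(i) and~(\ref{hypbeta}) give $\E[|T_1|]\geq c_0L^{-\beta}/2$, as required.

Assume now that the pairs avoiding~$S$ have weight at least~$1/2$. Their adjacency matrix~$\Gamma$ has operator norm at most~$M$. Since $g_2\neq0$, polarization provides a $P$-centered function $f$, with $|f|\leq1$, such that
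$$
\eta:=\iint h(x,y)f(x)f(y)\,dP(x)\,dP(y)\neq0 .
$$
Let $\sigma$ be a uniform sign. Given~$\sigma$, let $(\epsilon_1,\ldots,\epsilon_n)$ be the signs of a centered normal vector with covariance matrix ${\rm Id}+\sigma\Gamma/(2M)$. Given $\sigma$ and these signs, draw the $X_v$ independently, with densities $1+\epsilon_vf$ with respect to~$P$.

Given~$\sigma$, a product of an odd number of the $\epsilon_v$ has mean zero. For $a\neq b$, Sheppard's formula gives
$$
\E[\epsilon_a\epsilon_b|\sigma]=\sigma\,\Gamma_{ab}\,\frac2\pi\arcsin\frac{1}{2M},
$$
so $\E[\epsilon_a\epsilon_b]=0$. The joint density of any three observations is therefore equal to one, and the sample is triplewise independent with marginal law~$P$. Moreover, $\E[h(X_a,X_b)|\sigma]=\theta+\eta\,\E[\epsilon_a\epsilon_b|\sigma]$. Thus
$$
\E[|U_w-\theta|]\geq|\E[\sigma(U_w-\theta)]|\geq\frac{|\eta|}{2\pi M},
$$
which completes the proof.
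\cqfd
\vspace{2mm}

This bound is attained in the setting of the simulations in~\cite{DP}. Let $h(x,y)=|x-y|$, let $P$ be the Student distribution with $\nu>1$ degrees of freedom, where $\nu\neq2$, and put $\beta=\min\{(\nu-1)/\nu,1/2\}$. With $F$ the distribution function of~$P$ and $\phi_z(x)=\mathbb{I}[x\leq z]-F(z)$, we have $|x-y|=\int(\phi_z(x)-\phi_z(y))^2dz$. Hence
$$
g_2(x,y)=-2\int\phi_z(x)\phi_z(y)\,dz
\qquad\textrm{and}\qquad
\theta=2\int F(z)(1-F(z))\,dz .
$$
The function $g_2$ is continuous and negative on the diagonal, so it is not almost surely zero. Also, $g_1(x)=|x|+O(1)$. For $\nu<2$, the expected maximum of $L$ independent copies of $|g_1|$ is therefore at least of order~$L^{1/\nu}$, and the Marcinkiewicz--Zygmund inequality gives~(\ref{hypbeta}). For $\nu>2$, (\ref{hypbeta}) holds because $g_1\neq0$. In both cases, $\omega(Y,L)=O(L^{-\beta})$ for $Y=g_1$, $h_1$ and~$h$; for $\nu<2$, take $b=L^{1/\nu}$ in the definition of~$\omega$.

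Let $N\leq n$ be large, $M=\lceil N^{\beta/(1+\beta)}\rceil$ and $Q=\lfloor N/M^2\rfloor$. Form $Q$ disjoint groups of $M$ observations, and give equal weights to the pairs that lie within a group. This design has at most $N$ terms. Within a group, pairwise independence gives
$$
\E\Big[\Big|\sum_{a\neq b}\phi_z(X_a)\phi_z(X_b)\Big|\Big]
\leq\E\Big[\Big(\sum_a\phi_z(X_a)\Big)^2\Big]+\sum_a\E[\phi_z^2(X_a)]
=2MF(z)(1-F(z)).
$$
Integrating over~$z$, and applying Lemma~\ref{LemTrunc}(ii) to the linear part, we obtain
$$
\E[|U_w-\theta|]\leq2\,\omega(g_1,QM)+\frac{2\theta}{M-1}=O\big(N^{-\beta/(1+\beta)}\big).
$$
Over triplewise independent Student samples with $N\leq n$, the smallest worst-case error of a non-random design is thus of exact order $N^{-\beta/(1+\beta)}$, whereas~(\ref{random}) gives $O(N^{-\beta})$ for random sampling. For the four values of~$\nu$ considered in~\cite{DP}, the rates are as follows.

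\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
 & $\nu=1.5$ & $\nu=1.8$ & $\nu=2.1$ & $\nu=4.1$\\
\hline
Random sampling & $N^{-1/3}$ & $N^{-4/9}$ & $N^{-1/2}$ & $N^{-1/2}$\\
Best non-random design & $N^{-1/4}$ & $N^{-4/13}$ & $N^{-1/3}$ & $N^{-1/3}$\\
\hline
\end{tabular}
\end{center}


\begin{thebibliography}{99}

\bibitem{Aaronson}
J.~Aaronson, R.~Burton, H.~Dehling, D.~Gilat, T.~Hill and B.~Weiss.
Strong laws for L- and U-statistics.
\emph{Trans. Amer. Math. Soc.}, 348:2845--2866, 1996.

\bibitem{Blom76}
G.~Blom.
Some properties of incomplete U-statistics.
\emph{Biometrika}, 63:573--580, 1976.

\bibitem{BP}
R.~C. Bradley and A.~R. Pruss.
A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem.
\emph{Stochastic Process. Appl.}, 119:3300--3318, 2009.

\bibitem{BK78}
B.~M. Brown and D.~G. Kildea.
Reduced U-statistics and the Hodges--Lehmann estimator.
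\emph{Ann. Statist.}, 6:828--835, 1978.

\bibitem{CEG}
R.~Canetti, G.~Even and O.~Goldreich.
Lower bounds for sampling algorithms for estimating the average.
\emph{Inform. Process. Lett.}, 53:17--25, 1995.

\bibitem{DGV}
H.~Dehling, D.~Giraudo and D.~Voln\'y.
Some remarks on the ergodic theorem for U-statistics.
arXiv:2302.04539, 2023.

\bibitem{DP}
A.~D\"urre and D.~Paindaveine.
On the consistency of incomplete U-statistics under infinite second-order moments.
arXiv:2112.14666, 2021.

\bibitem{Etemadi}
N.~Etemadi.
An elementary proof of the strong law of large numbers.
\emph{Z. Wahrsch. Verw. Gebiete}, 55:119--122, 1981.

\bibitem{GKM}
V.~Guruswami, P.~K. Kothari and P.~Manohar.
Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random.
In \emph{Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{Hoeffding48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
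\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Janson88}
S.~Janson.
Some pairwise independent sequences for which the central limit theorem fails.
\emph{Stochastics}, 23:439--448, 1988.

\bibitem{Ke}
Z.~T. Ke.
Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs.
arXiv:2607.17048, 2026.

\bibitem{KZ}
X.~Kong and W.~Zheng.
Design based incomplete U-statistics.
arXiv:2008.04348, 2020.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, Berlin, 1991.

\bibitem{Lee82}
A.~J. Lee.
On incomplete U-statistics having minimum variance.
\emph{Austral. J. Statist.}, 24:275--282, 1982.

\bibitem{MA}
C.~Miglioli and J.~Awan.
Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction.
arXiv:2510.20755, 2025.

\bibitem{RT}
J.~Radhakrishnan and A.~Ta-Shma.
Bounds for dispersers, extractors, and depth-two superconcentrators.
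\emph{SIAM J. Discrete Math.}, 13:2--24, 2000.

\bibitem{Rosenthal}
H.~P. Rosenthal.
On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables.
\emph{Israel J. Math.}, 8:273--303, 1970.

\bibitem{Zuckerman}
D.~Zuckerman.
Randomness-optimal oblivious sampling.
\emph{Random Structures Algorithms}, 11:345--367, 1997.

\end{thebibliography}

\end{document}
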